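# Tractable Estimators for Linearly Structured Moments of Exponential Families, and their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exponential families with $p$ sufficient statistics whose moment vector lies in a known affine subspace of dimension $m$, where $p$ may be far larger than the sample size. The likelihood is in general non-convex on such a model. We show that this can be bypassed in every exponential family, at a price set by one number $\sigma$, which measures how much of the Kullback–Leibler (KL) divergence is carried by rare events. Given a compact convex set containing the canonical parameter, and an exact solver for a convex program in that parameter, our randomized polynomial-time estimator reaches KL error $\varepsilon$ from $\tilde O(\sigma m/\varepsilon)$ samples. For Gaussian families and for log-concave sufficient statistics, $\sigma$ is an absolute constant, so this is the parametric rate up to logarithms. We then show that the price is computational. With unlimited time, $\tilde O(m)$ samples give constant total variation error for every $\sigma$. But if pseudorandom functions exist in $\mathrm{NC}^1$, there are explicit finite families, with sparse moments of known support, on which every polynomial-time estimator needs nearly $\sigma$ samples and gains almost nothing from the structure.

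## 1. Introduction

Many statistical models are specified through expectations. Covariance graph models set chosen covariances to zero, variance component models make the covariance linear in a few parameters (Anderson, 1973), and marginal models constrain the margins of a contingency table (Bergsma & Rudas, 2002). In an exponential family, linear constraints on the *canonical* parameter leave maximum likelihood convex. Yang, Lozano & Ravikumar (2014) pointed out that structure on the *moments* destroys this convexity, and asked for tractable estimators of structured moments with strong guarantees.

Their Elem-Moment estimator replaces the likelihood by a fixed norm, and their bounds hold in fixed norms. The likelihood does more, since it weights each direction by the information that the data carry about it. Already in a Gaussian location family this is the difference between ordinary and generalized least squares, which can be arbitrarily large. In other families the right weights depend on the unknown parameter.

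The classical remedies estimate these weights from an unconstrained fit. They include two-step moment methods (Hansen, 1982) and dual likelihood methods (Kauermann, 1996; Lauritzen & Zwiernik, 2022), whose guarantees are asymptotic. For linear Gaussian covariance models, Zwiernik, Uhler & Richards (2017) show that likelihood maximization behaves like a convex problem once the sample size is about 14 times the number of variables. Li, Yi & Neykov (2025) treat independent coordinates with bounded parameters, in Euclidean loss. We know of no published answer to the following question, even when the structure is a known subspace:

*Can a polynomial-time estimator match the sample size of exhaustive search for structured moments in a general exponential family?*

We answer it in terms of a tail parameter $\sigma$ of the log-likelihood ratio.

- For every exponential family and every known $m$-dimensional moment subspace, $\tilde O(\sigma m/\varepsilon)$ samples and polynomially many convex programs give KL error $\varepsilon$ (Theorem 1). The size of the parameter set enters the $\tilde O$ logarithmically.
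- The factor $\sigma$ is statistically unnecessary for total variation error (Proposition 3).
- Assuming pseudorandom functions in $\mathrm{NC}^1$, no polynomial-time estimator can replace $\sigma$ by a smaller power of it, even at the cost of any polynomial in $m$ (Theorem 2).

Our approach starts from the mixed parametrization (Barndorff-Nielsen, 1978; Amari & Nagaoka, 2000), in which the *population* loss is convex and known up to a linear term. We estimate that term by regressing log-likelihood values at random parameters, and feed the estimates to exponential weights. This scheme comes from linear bandits (Dani, Hayes & Kakade, 2007; Bubeck & Eldan, 2015). One observation evaluates the likelihood at all the regression points, which saves a factor $m$, much as two evaluations help in zero-order optimization (Duchi et al., 2015). We never differentiate the sample likelihood, and need no control of its landscape.

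## 2. Setup

Let $X$ be drawn from the member $P_{\theta^*}$ of the exponential family
$$P_\theta(dx)=\exp\{\langle\theta,\phi(x)\rangle-A(\theta)\}\,\nu(dx),\qquad \phi(x)\in\mathbb R^p .$$
We observe i.i.d. copies of $X$. Write $\mu^*=\mathbb E\,\phi(X)$ and
$$D(\theta)=\mathrm{KL}(P_{\theta^*}\|P_\theta)=A(\theta)-A(\theta^*)-\langle\theta-\theta^*,\mu^*\rangle .$$
Throughout, $O(\cdot)$ hides absolute constants and $|\cdot|$ is the Euclidean norm.

### 2.1. Example: Estimating Covariance Matrices

For $X\sim N(0,\Sigma^*)$, take $\phi(x)=-xx^\top/2$, so that $\theta^*=\Sigma^{*-1}$. Prescribed zeros, Toeplitz structure and variance components each confine $\mu^*$ to a subspace. The loss $\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}\widehat\Sigma_n)$ is in general non-convex on it.

### 2.2. Estimating General Moments

Subtracting a constant from $\phi$ turns an affine constraint into a linear one. We assume:

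**(C1)** $\mu^*=Ut^*$ for a known $U\in\mathbb R^{p\times m}$ and an unknown $t^*\in\mathbb R^m$.

**(C2)** $\theta^*$ lies in a known convex body $\Theta$ contained in the interior of $\{A<\infty\}$. The set $\mathcal C=U^\top\Theta$ contains the unit ball around a known point $\eta_c$ and has diameter at most $\rho$. Also $\mathrm{KL}(P_\theta\|P_{\theta'})\le R$ on $\Theta\times\Theta$. The bounds $\rho$ and $R\ge1$ are known.

The unit ball is a normalization of $U$. Crude values of $\rho$ and $R$ suffice, since they will enter only logarithmically.

For $\eta\in\mathcal C$, consider the convex program
$$\psi(\eta)=\min\{A(\theta):\theta\in\Theta,\ U^\top\theta=\eta\},\tag{1}$$
and fix a minimizer $\theta(\eta)$. We work in the real-number model, with an oracle that reports whether $\eta\in\mathcal C$ and, if so, returns $\psi(\eta)$ and $\theta(\eta)$. Program (1) has the same form as a constrained maximum likelihood fit of the canonical parameter.

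The following is a classical property of the mixed parametrization.

**Proposition 1.** *Under (C1) and (C2), the function $f(\eta):=D(\theta(\eta))$ satisfies*
$$f(\eta)=\psi(\eta)-\langle\eta,t^*\rangle+\text{const}.$$
*It is convex, takes values in $[0,R]$, and vanishes at $\eta^*=U^\top\theta^*$.*

The sample version of $f$ need not be convex, because the empirical moments leave the range of $U$ and $\theta(\eta)$ is nonlinear.

## 3. The Profile-Moment Estimator

Put $Z_\theta=\langle\theta-\theta^*,\phi(X)-\mu^*\rangle$, so that $\log(dP_{\theta^*}/dP_\theta)=D(\theta)-Z_\theta$. Our estimator rests on the identity
$$\langle\theta(\eta),\phi(X)\rangle=\langle\eta,t^*\rangle+\langle\theta^*,\phi(X)-\mu^*\rangle+Z_{\theta(\eta)}.\tag{2}$$
The middle term does not depend on $\eta$. So if we regress the left side on $\eta$, with an intercept, at points chosen before $X$ is seen, the slope is unbiased for $t^*$. The noise consists of centered log-likelihood ratios, which shrink as the points improve.

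The inputs are $\varepsilon,\delta\in(0,1]$ and a tuning parameter $\sigma\ge1$. Let $K$ be a sufficiently large absolute constant, and set
$$\Lambda=\Big\lceil\log_2\frac{8m\sigma\rho R}{\varepsilon\delta}\Big\rceil,\quad \gamma=\frac{\varepsilon}{100R},\quad h=\frac{\gamma}{32(m+2)},\quad \ell=\lceil K(m+\Lambda)\rceil,\quad \lambda(r)=\frac1{\sigma(1+r)}.$$

**Algorithm 1 (Profile-Moment).**

1. Set aside $\lceil K\sigma m\Lambda/\varepsilon\rceil$ samples, with empirical moments $\widehat\mu$. Define $F(\eta)=\psi(\eta)-\langle\theta(\eta),\widehat\mu\rangle$. Let $\eta_0$ be a point of $h\mathbb Z^m$ nearest to $\eta_c$.

2. Let $J=\lceil\log_2(R/\varepsilon)\rceil$. For $b=2^J\varepsilon,\dots,4\varepsilon,2\varepsilon$, perform a *phase* of $\Lambda$ runs. Each run starts from the function $H\equiv0$ and repeats the following step $T_b=\lceil K^2\sigma m\Lambda^2/\min(b,1)\rceil$ times.

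   - (a) Draw $\zeta_1,\dots,\zeta_{2\ell}$ from $\pi\propto e^{-H}$ on $\mathcal C$, and $u_1,\dots,u_{2\ell}$ uniformly from the unit ball, all independently. Round $\tilde\eta_i=(1-\gamma)\zeta_i+\gamma(\eta_c+u_i/2)$ to a nearest point $\eta_i\in h\mathbb Z^m$.
   - (b) Relabel so that $F(\eta_1)\le\dots\le F(\eta_{2\ell})$. Put $r=2b+2(F(\eta_\ell)-F(\eta_0))_+$.
   - (c) Take a fresh sample $X$. Regress $\langle\theta(\eta_i),\phi(X)\rangle$ on $\eta_i$ over $1\le i\le\ell$, by least squares with an intercept. Call the slope $\widehat t$.
   - (d) Add $\alpha\,(\psi(\eta)-\langle\eta,\widehat t\,\rangle)$ to $H(\eta)$, where $\alpha=\lambda(r)/(K\Lambda)$.

   At the end of the phase, replace $\eta_0$ by the minimizer of $F$ among $\eta_0$ and all points $\eta_i$ drawn in the phase.

3. Return $\widehat\theta=\theta(\eta_0)$.

The function $H$ is always convex, so (a) is a log-concave sampling problem. A run is abandoned if its regression is singular, or if the sampler fails to finish within the polynomial time limit of Appendix B.4.

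## 4. Error Bounds

The role of $\sigma$ is fixed by a condition on the true distribution.

**(C3)** For every $\theta\in\Theta$, with $\lambda=\lambda(D(\theta))$,
$$\frac1\lambda\log\mathbb E\Big(\frac{dP_{\theta^*}}{dP_\theta}\Big)^{\lambda}\le 2D(\theta).$$

That is, the Rényi divergence of order $1+\lambda$ is at most twice the KL divergence. Related conditions are used to compare KL and Hellinger distances (Wong & Shen, 1995; Grünwald & Mehta, 2020). Part (a) below shows that (C3) excludes no family.

**Proposition 2.** *Assume (C2).*

*(a) Condition (C3) holds for some finite $\sigma$.*

*(b) Suppose that every centered linear function $Z$ of $\phi(X)$ satisfies $\mathbb E|Z|^k\le k!\,L^k(\mathbb EZ^2)^{k/2}$ for all $k\ge3$, where $L\ge1$. Then (C3) holds with $\sigma=4096L^6$.*

*(c) If $\log(dP_{\theta^*}/dP_\theta)\le B$ for all $\theta\in\Theta$, then (C3) holds with $\sigma=B+2$.*

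*(d) Suppose that $X$ consists of blocks that are independent under every $\theta\in\Theta$. If the laws of each block satisfy (C3) with the same $\sigma$, then so do the laws of $X$.*

**Theorem 1.** *Suppose that (C1)–(C3) hold. Algorithm 1 uses*
$$n=O\big(\sigma m\,\Lambda^3(\varepsilon^{-1}+\Lambda)\big)$$
*samples, and $\mathrm{poly}(n,p)$ arithmetic operations and calls to the oracle (1). With probability at least $1-\delta$,*
$$\mathrm{KL}(P_{\theta^*}\|P_{\widehat\theta})\le\varepsilon .$$

The number of features and the conditioning of their covariance enter the sample size only through $\sigma$ and $\Lambda$. Order $m/\varepsilon$ is necessary already for a Gaussian location family.

**Remark.** If the estimated moments must lie in a given closed convex set containing $\mu^*$, one can finish with the information projection of $P_{\widehat\theta}$ onto that constraint. This is a convex program. Whenever the projection exists, it does not increase the error (Csiszár, 1975).

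### 4.1. Bounds for Covariance Estimation

The covariance and its inverse may be constrained at the same time.

**Corollary 1.** *Let $X\sim N(0,\Sigma^*)$ in $\mathbb R^d$, with $I\preceq\Sigma^*\preceq\kappa I$ for a known $\kappa\ge2$. Suppose that $\Sigma^{*-1}$ lies in a known subspace $\mathcal L\ni I$ of symmetric matrices, and that the projection of $\Sigma^*$ onto $\mathcal L$ lies in a known affine subspace of dimension $m$. Then Theorem 1 applies with $\sigma=O(1)$ and $\Lambda=O(\log(d\kappa/(\varepsilon\delta)))$, and (1) is a log-determinant program.*

Taking $\mathcal L$ to be all symmetric matrices gives the models of Section 2.1. Taking $\mathcal L$ to be a sparsity pattern gives graphical models with linear constraints on their variances and edge covariances. There $\Sigma^*$ is a maximum-determinant completion, and is generally nonlinear in the $m$ free parameters.

### 4.2. Bounds for Other Moments

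**Corollary 2.** *Assume (C1) and (C2).*

*(a) If $\phi(X)$ has a log-concave distribution, then Theorem 1 applies with $\sigma=O(1)$.*

*(b) Suppose that under each $\theta\in\Theta$, the vector $X$ consists of independent discrete blocks, and every value of every block has probability at least $e^{-B}$. Then Theorem 1 applies with $\sigma=B+2$, however many blocks there are.*

Part (a) covers the exponential tilts of any log-concave measure, with no independence or smoothness assumption. Part (b) covers clustered binary data, with an Ising model in each cluster and linear constraints tying the moments across clusters.

## 5. Extension to Superposition Structures

Suppose that $\mu^*$ is a sum of components, each lying in an unknown member of a finite list of subspaces. Then $\mu^*$ lies in one of finitely many sums of subspaces. Since we estimate only the distribution, no incoherence between the components is needed.

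**Corollary 3.** *Suppose that (C3) holds, and that $\mu^*$ lies in the range of one of $N$ known matrices, each having at most $m$ columns and satisfying (C2). Then KL error $2\varepsilon$ is attained with probability $1-2\delta$ from the sample size of Theorem 1 plus $O(\sigma\log(2N/\delta)/\varepsilon)$. The running time is $N$ times a polynomial in $p$ and the sample size.*

For $k$-sparse moments with unknown support, $N=\binom pk$. This gives $\tilde O(\sigma k/\varepsilon)$ samples, in time that is polynomial only for fixed $k$.

## 6. Computational Lower Bounds

Let $\mathcal P$ be the set of laws $P_\theta$ with $\theta\in\Theta$ whose moments lie in the range of $U$. With unlimited time, $\sigma$ plays no role in total variation (TV) error.

**Proposition 3.** *Under (C1) and (C2), some estimator $\widehat P$ satisfies $\mathrm{TV}(\widehat P,P_{\theta^*})^2\le\varepsilon$ with probability $1-\delta$, given $O\big((m\log(2R/\varepsilon)+\log(1/\delta))/\varepsilon\big)$ samples.*

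Our lower bound uses a standard cryptographic assumption. It follows, for example, from the decisional Diffie–Hellman assumption (Naor & Reingold, 2004).

**(H)** There is a pseudorandom function family, secure against randomized polynomial time, that is computed by polynomial-time uniform circuits of fan-in two and logarithmic depth.

**Theorem 2.** *Assume (H), and fix $\beta\in(0,1)$. There is a sequence of exponential families, with $p\to\infty$, such that:*

1. *The sample space has at most $8p$ points, and the tables of $\phi$ and $\log\nu$ are computable in polynomial time.*
2. *The constraint is that $\mu^*$ is supported on $m\le p^\beta$ known coordinates.*
3. *With $\Theta=[-2,2]^p$, conditions (C2) and (C3) hold throughout $\mathcal P$ with $\sigma,\rho,R\le p^{1+\beta}$.*
4. *Let a randomized polynomial-time Turing machine take $\lfloor p^{1-\beta}\rfloor$ samples and output a table of probabilities $\widehat P$. For all large $p$, some $P\in\mathcal P$ makes $\mathrm{TV}(\widehat P,P)>1/10$ with probability more than $1/3$.*

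On these families exhaustive search needs $O(p^\beta\log p)$ samples, while the empirical distribution, which ignores the structure, needs $O(p)$. So no efficient estimator does much better than ignoring the structure. Taking $\beta$ small rules out a sample size of $\sigma^{1-c}\,\mathrm{poly}(m,\Lambda)$ for every $c>0$.

Earlier hardness results for moment parameters rest on an intractable partition function (Bresler, Gamarnik & Shah, 2014; Montanari, 2015). Here the partition function is a sum of at most $8p$ terms. The proof uses outcomes that are too rare to be observed but dominate the moments, so that the constraints force the canonical parameter to evaluate a circuit. Encoding circuits by linear inequalities goes back to Dobkin, Lipton & Reiss (1979), and cryptographic gaps in sample size to Decatur, Goldreich & Ron (1999).

We have not optimized constants or logarithms, and Algorithm 1 is not meant as a practical method. We do not know whether Theorem 2 holds for Ising models with tractable partition functions.

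# Appendix

## A. Proofs of Propositions 1 and 2

**Proposition 1.** By (C1), $\langle\theta(\eta),\mu^*\rangle=\langle\eta,t^*\rangle$, which gives the formula. Partial minimization preserves convexity, and $0\le f\le R$ by (C2). Finally, $\psi(\eta^*)\le A(\theta^*)$ gives $f(\eta^*)\le0$. ∎

**Proposition 2.** Write $D=D(\theta)$, $Z=Z_\theta$ and $\lambda=\lambda(D)$. Then $\mathbb Ee^Z=e^D$, and (C3) reads
$$\log\mathbb Ee^{-\lambda Z}\le\lambda D.\tag{3}$$

(a) Pass to a minimal representation. On a compact convex neighborhood of $\Theta$, the Hessian of $A$ lies between $a_1I$ and $a_2I$ for some $a_1,a_2>0$. For large $\sigma$, the left side of (3) equals $D(\theta^*-\lambda(\theta-\theta^*))$, which is at most $(a_2/a_1)\lambda^2D\le\lambda D$.

(b) Let $\tau^2=\mathbb EZ^2$, which we may assume positive, and let $c=1/(16L^3)$. When $|u|\tau\le c$, the terms of order three and higher in $\mathbb Ee^{uZ}$ total at most $2(L|u|\tau)^3\le u^2\tau^2/8$ in absolute value. Hence
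$$u^2\tau^2/4\le\log\mathbb Ee^{uZ}\le u^2\tau^2.\tag{4}$$
Take $u=\min(1,c/\tau)$. Jensen's inequality gives $D\ge u^{-1}\log\mathbb Ee^{uZ}\ge\min(\tau^2,c\tau)/4$. So $\tau^2\le\sigma D(1+D)$ with $\sigma=16/c^2$. Then $\lambda^2\tau^2\le\lambda D\le1/\sigma\le c^2$, and (4) at $u=-\lambda$ gives (3).

(c) Let $Y=D-Z\le B$ and $g(y)=y+e^{-y}-1$, so that $\mathbb Eg(Y)=D$. We have $g(y)\ge y^2/(2+y)$ for $y\ge0$, and $g(y)\ge y^2/2$ for $y\le0$. Since $\lambda Y\le1$,
$$e^{\lambda Y}-1-\lambda Y\le\lambda^2Y^2\le\lambda^2(B+2)g(Y)\le\lambda g(Y).$$
Thus $\mathbb Ee^{\lambda Y}\le1+2\lambda D$. This argument applies to any two mutually absolutely continuous laws.

(d) Both sides of (C3) add over blocks at a fixed $\lambda$. The value of $\lambda$ for $X$ is at most its value for each block, and Rényi divergence is nondecreasing in its order. ∎

## B. Proof of Theorem 1

We use three standard facts.

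**(F1)** Linear images and independent sums of log-concave vectors are log-concave. A centered log-concave variable $\xi$ with standard deviation $\tau>0$ has density at most $1/\tau$, and satisfies the moment bound in Proposition 2(b) with an absolute $L$ (Lovász & Vempala, 2007). By (4), there is an absolute $c_0\in(0,1)$ such that $\log\mathbb Ee^\xi\le\tau^2$ whenever $\tau\le c_0$.

**(F2)** Over a class of sets of VC dimension $v$, the empirical frequencies of $O(v+\log(1/\delta'))$ i.i.d. points are uniformly within $1/8$ of the probabilities, except with probability $\delta'$ (Devroye & Lugosi, 2001). Slabs in $\mathbb R^m$ have VC dimension $O(m)$.

**(F3)** Let $H$ be convex on $\mathcal C$, given by an oracle, with oscillation at most $G$. One can sample within TV distance $\delta'$ of the density proportional to $e^{-H}$ in time polynomial in $m$, $\log\rho$, $\log(2+G)$ and $1/\delta'$ (Lovász & Vempala, 2006; see Kook & Vempala, 2024, for faster methods).

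### B.1. Concentration

**Lemma 1.** *Assume (C3).*

*(a) If $D(\theta_i)\le r$ for $i\le\ell$ and $W^2=\ell^{-1}\sum_iZ_{\theta_i}^2$, then $\mathbb E\cosh(\lambda(r)W)-1\le2\lambda(r)r$.*

*(b) The mean $\bar Z_\theta$ of $n_0$ independent copies of $Z_\theta$ satisfies*
$$\mathbb P\{|\bar Z_\theta|>(D(\theta)+\varepsilon)/10\}\le2e^{-n_0\varepsilon/(1600\sigma)}.$$

*Proof.* In the notation of (3), Jensen's inequality gives $\mathbb Ee^{\lambda Z}\le e^{\lambda D}$. Together with (3) and $\lambda D\le1$, this yields $\mathbb E\cosh(\lambda Z)-1\le2\lambda D$. The ratio $(\cosh x-1)/x^2$ increases with $|x|$, so
$$\mathbb E\cosh(uZ)-1\le2u^2D/\lambda(D)\qquad\text{for }|u|\le\lambda(D).\tag{5}$$

For (a), take $u=\lambda(r)$. Note that $D/\lambda(D)$ increases with $D$, and use the convexity of $x\mapsto\cosh\sqrt x$.

For (b), the inequality $e^x-1-x\le2(\cosh x-1)$ and (5) give $\log\mathbb Ee^{uZ}\le4u^2D/\lambda$. Chernoff's bound with $u=\pm\lambda/80$ then has exponent at least $n_0\lambda(D+\varepsilon)/1600$. Finally, $\lambda(D+\varepsilon)\ge\varepsilon/\sigma$. ∎

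The grid $\mathcal C\cap h\mathbb Z^m$ has at most $(1+\rho/h)^m=e^{O(m\Lambda)}$ points. Let $F^*=A(\theta^*)-\langle\theta^*,\widehat\mu\rangle$, so that $F(\eta)-F^*=f(\eta)-\bar Z_{\theta(\eta)}$. By Lemma 1(b), with probability at least $1-\delta/2$,
$$0.9f-0.1\varepsilon\le F-F^*\le1.1f+0.1\varepsilon\quad\text{on the whole grid}.\tag{6}$$
Condition on a validation sample satisfying (6).

Consider a phase that starts with $f(\eta_0)\le b$, and recall that $b\ge2\varepsilon$. Call a run *successful* if it draws a point with $f(\eta_i)\le b/4$. If some run succeeds, (6) shows that the new $\eta_0$ satisfies
$$f(\eta_0)\le(0.275b+0.2\varepsilon)/0.9\le b/2 .$$
We will show that each run succeeds with conditional probability at least $1/2$. The first phase starts with $f(\eta_0)\le R\le b$, and $J2^{-\Lambda}\le\delta/2$, so the error bound follows by induction. Until Section B.4, suppose that the draws from $\pi$ are exact.

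### B.2. The regression points

Rounding moves a point by at most $h\sqrt m/2\le\gamma/(64\sqrt{m+2})$. Hence $\eta_i\in(1-\gamma)\zeta_i+\gamma\mathcal C\subseteq\mathcal C$, and by convexity
$$f(\eta_i)\le f(\zeta_i)+\varepsilon/100.\tag{7}$$

Call a step *representative* if empirical frequencies are within $1/8$ of probabilities, both for the $\zeta_i$ on all sets $\{f\ge y\}$ and for the $\tilde\eta_i$ on all slabs. By (F2), all $T_b$ steps are representative with probability at least $7/8$.

Call a step *active* if it and all earlier steps of the run are representative, and none of them has drawn a point with $f(\eta_i)\le b/4$. Whether a step is active is decided before its sample $X$ is taken.

**Lemma 2.** *At an active step:*

*(a) $f(\eta_i)\le r$ for $1\le i\le\ell$.*

*(b) $\pi\{f\ge r/12\}\ge1/4$.*

*(c) The regression is nonsingular. Its error $e=\widehat t-t^*$ has conditional mean zero and satisfies $\|e\|_\Gamma\le46W$, where $\|v\|_\Gamma^2=v^\top\Gamma v$,*
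$$\Gamma=(1-\gamma)^2\operatorname{Cov}(\pi)+\frac{\gamma^2}{4(m+2)}I,\qquad W^2=\frac1\ell\sum_{i=1}^{\ell}Z_{\theta(\eta_i)}^2 .$$

*Proof.* Put $\Delta=F(\eta_\ell)-F(\eta_0)$. For $i\le\ell$, (6) gives $0.9f(\eta_i)\le\Delta+1.2b$, which proves (a).

For $i>\ell$, (6) gives $\Delta\le1.1f(\eta_i)+0.1b$. Since $b<4f(\eta_i)$, we get $r\le11f(\eta_i)$. By (7) and $r\ge4\varepsilon$, at least half of the $\zeta_i$ have $f(\zeta_i)\ge r/12$. Representativeness gives (b).

For (c), each $\tilde\eta_i$, before relabeling, is log-concave with covariance $\Gamma$. Fix $v\ne0$ and $y\in\mathbb R$. By (F1), the slab $\{\eta:|\langle v,\eta\rangle-y|\le\|v\|_\Gamma/16\}$ has probability at most $1/8$. It therefore contains at most $\ell/2$ of the $2\ell$ points $\tilde\eta_i$. Rounding changes $\langle v,\tilde\eta_i\rangle$ by at most $\|v\|_\Gamma/32$. Thus, for all $v$ and $y$,
$$\frac1\ell\sum_{i=1}^{\ell}(\langle v,\eta_i\rangle-y)^2\ge\frac{\|v\|_\Gamma^2}{2048}.\tag{8}$$
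In particular the regression is nonsingular. By (2), $e$ is the least squares slope for the responses $Z_{\theta(\eta_i)}$, so it has mean zero. The fitted values have mean square at most $W^2$, and (8) gives the bound. ∎

### B.3. A potential that increases at active steps

Let $\mathcal C^\circ=(1-\gamma)\eta^*+\gamma\mathcal C$. On this set $f\le\gamma R=\varepsilon/100$. Writing $\operatorname{avg}$ for a uniform average, define
$$V=-\log\operatorname{avg}_{\mathcal C}e^{-H}-\operatorname{avg}_{\mathcal C^\circ}H .$$
Initially $V=0$. Restricting the first average to $\mathcal C^\circ$ and applying Jensen's inequality shows that, for every $H$,
$$V\le m\log(1/\gamma).\tag{9}$$

Consider an active step, and let $\bar\zeta$ be the mean of $\pi$. Adding a constant to $H$ changes neither $V$ nor $\pi$. By Proposition 1, we may therefore write the update as $\alpha(f(\eta)-\langle\eta-\bar\zeta,e\rangle)$. Put $\xi(\eta)=2\alpha\langle\eta-\bar\zeta,e\rangle$. By the Cauchy–Schwarz inequality, the change in $V$ satisfies
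$$\Delta V\ge-\tfrac12\log\mathbb E_\pi e^{-2\alpha f}-\tfrac12\log\mathbb E_\pi e^{\xi}-\frac{\alpha\varepsilon}{100}+\tfrac12\operatorname{avg}_{\mathcal C^\circ}\xi .\tag{10}$$
The last term has mean zero over $X$. The third is at least $-\alpha r/400$. Since $\alpha r\le1$, Lemma 2(b) gives
$$\mathbb E_\pi e^{-2\alpha f}\le1-\tfrac14(1-e^{-\alpha r/6})\le1-\alpha r/27,$$
so the first term is at least $\alpha r/54$.

For the second term, let $x=\lambda(r)W$ and $S=100\alpha W=100x/(K\Lambda)$. Lemma 2(c), applied to the two summands of $\Gamma$ in turn, gives
$$\operatorname{Var}_\pi(\xi)\le S^2,\qquad\sup_{\mathcal C}|\xi|\le QS,\qquad\text{where }Q=2\rho\sqrt{m+2}/\gamma .$$
There are two cases.

- If $S\le c_0$, then $\log\mathbb E_\pi e^\xi\le S^2$ by (F1). Also $x^2\le2(\cosh x-1)$.
- If $S>c_0$, then $\log\mathbb E_\pi e^\xi\le QS\le(Q/c_0)S^2$. Here $x>c_0K\Lambda/100$, while $\log Q=O(\Lambda)$. So $(Q/c_0)x^2\le2(\cosh x-1)$ for large $K$.

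In both cases,
$$\log\mathbb E_\pi e^\xi\le2\Big(\frac{100}{K\Lambda}\Big)^2(\cosh x-1).$$
By Lemmas 1(a) and 2(a), the expectation of the right side over $X$ is at most $4\cdot10^4\,\alpha r/(K\Lambda)\le\alpha r/200$.

Substituting in (10), every active step has
$$\mathbb E_X\,\Delta V\ge\frac{\alpha r}{100}\ge\frac{\min(b,1)}{200\,\sigma K\Lambda}.$$
The active steps form an initial segment of the run, and their increments are integrable. Summing over them and using (9),
$$\mathbb E\,\#\{\text{active steps}\}\le\frac{200\,\sigma K\Lambda\,m\log(1/\gamma)}{\min(b,1)}\le\frac{T_b}8 ,$$
since $\log(1/\gamma)=O(\Lambda)$ and $K$ is large. So all $T_b$ steps are active with probability at most $1/8$. If all steps are representative and some step is inactive, the run is successful. With exact draws, a run therefore succeeds with probability at least $3/4$.

### B.4. Running time and sample size

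An active step adds at most $\alpha R+QS$ to the oscillation of $H$, and $\mathbb ES=O(1)$ by Lemma 1(a). By Markov's inequality, with probability at least $7/8$ the oscillation stays below some fixed $G=2^{O(\Lambda)}$ up to and including the draws of the first inactive step.

Use the sampler (F3) with accuracy $1/(16\ell T_b)$ per draw, and with the time limit corresponding to $G$. A coupling with the exact run shows that the success probability is at least $3/4-1/8-1/8=1/2$, as required.

Finally, $\sum_b1/\min(b,1)\le\varepsilon^{-1}+J$. The number of fresh samples is thus $\Lambda\sum_bT_b=O(\sigma m\Lambda^3(\varepsilon^{-1}+\Lambda))$, and this bound also covers the validation sample. Each step takes time polynomial in $n$ and $p$. ∎

## C. Proofs of the Corollaries and of Proposition 3

**Corollary 1.** Let $\phi(x)$ be the projection of $-xx^\top/2$ onto $\mathcal L$, shifted so that the constraint is linear. Let $\Theta=\{\theta\in\mathcal L:\kappa^{-1}I\preceq\theta\preceq I\}$. Within $\mathcal L$, this set contains the Frobenius ball of radius $1/4$ around $3I/4$, and it has diameter at most $\sqrt d$. Take $U$ to be four times an orthonormal basis of the moment subspace. Then (C2) holds with $\rho=4\sqrt d$ and $R=d\kappa$.

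A quadratic polynomial $Z$ in Gaussian variables satisfies $\|Z\|_k\le(k-1)\|Z\|_2$ for $k\ge2$ (Janson, 1997, Chapter 5). So Proposition 2(b) applies with $L=e$. ∎

**Corollary 2.** Part (a) follows from (F1) and Proposition 2(b). For part (b), apply Proposition 2(c) to each block, and then Proposition 2(d). ∎

**Corollary 3.** Run Algorithm 1 for each matrix, on the same data. The time limits hold for every run, and with probability $1-\delta$ one output has $D\le\varepsilon$. Choose the output of largest likelihood on a fresh sample. By Lemma 1(b) and a union bound over the $N$ outputs, the chosen one has $0.9D\le1.3\varepsilon$, except with further probability $\delta$. ∎

**Proposition 3.** Define a norm by $\|v\|=\sup_{\theta,\theta'\in\Theta}\langle\theta-\theta',v\rangle$. Let $P_1,P_2\in\mathcal P$ have parameters $\theta_1,\theta_2$ and moments $\mu_1,\mu_2$. Then
$$\langle\theta-\theta',\mu_1-\mu_2\rangle=\mathrm{KL}(P_1\|P_{\theta'})-\mathrm{KL}(P_1\|P_\theta)-\mathrm{KL}(P_2\|P_{\theta'})+\mathrm{KL}(P_2\|P_\theta),$$
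so $\|\mu_1-\mu_2\|\le2R$. Also $\mathrm{KL}(P_1\|P_2)\le\langle\theta_1-\theta_2,\mu_1-\mu_2\rangle\le\|\mu_1-\mu_2\|$.

By a volume argument and Pinsker's inequality, $\mathcal P$ has a TV net of radius $\sqrt\varepsilon/6$ and size $N_0=O(R/\varepsilon)^m$. With probability $1-\delta$, the minimum distance estimate over $N_0$ candidates has TV error at most three times that of the best candidate, plus $O(\sqrt{\log(2N_0/\delta)/n})$ (Devroye & Lugosi, 2001, Chapter 6). ∎

## D. Proof of Theorem 2

### D.1. The family

Let $s\in\{\pm1\}^m$ be the key of the function in (H), with $m$ large. For an integer $k\ge1$ chosen below, put $q=m^k$, and let $y(s)\in\{\pm1\}^q$ list the values of the function at its first $q$ inputs. For a random key, $y(s)$ cannot be distinguished from a uniform string in time polynomial in $q$.

Each $y_i(s)$ is computed from $s$ by a formula with arbitrary two-input gates and depth at most $a\log_2m$, where $a\ge1$ does not depend on $k$. Take these $q$ formulas with disjoint sets of gates, and let $o_i$ be the root gate of the $i$th. Every other gate feeds exactly one input of one parent gate.

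A *wire* is a key bit or a gate. There are $p$ wires, with $q\le p\le2qm^a$. Let $z\in\{\pm1\}^p$ be their values on the key $s$. The canonical parameter has one coordinate for each wire.

Let $\omega=1/(pq)$ and $\omega_0=1-\omega(2p-m)\ge1-2/q$. Give the gates the weights
$$b_{o_i}=1+\omega_0\tanh1,\qquad b_g=1+2b_{\mathrm{parent}(g)}\quad\text{for non-root }g.\tag{11}$$
Then $1\le b_g\le2m^a$. The sample space has three kinds of outcomes, with the following unnormalized log-probabilities. Here $c,c_1,c_2\in\{\pm1\}$, and $u,v$ are the input wires of the gate $g$.

| Outcome | $\log\nu(x)+\langle\theta,\phi(x)\rangle$ |
|---|---|
| signal $(i,c)$, for $i\le q$ | $\log\frac{\omega_0}{2q\cosh1}+c\,\theta_{o_i}$ |
| wire $(w,c)$ | $\log\omega-p(1-c\,\theta_w)$ |
| gate $(g,c_1,c_2)$ | $\log\omega-p\,b_g\big[2(1-c_1\theta_u)+2(1-c_2\theta_v)-(1-g(c_1,c_2)\theta_g)\big]$ |

Each entry is affine in $\theta$, so the table defines $\nu$ and $\phi$. It does not depend on $s$, and it has at most $8p$ outcomes. Let $U$ select the $m$ key coordinates, and let $\Theta=[-2,2]^p$.

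We have $\|\phi(x)\|_1\le10pm^a$ for all $x$. So all log-likelihood ratios on $\Theta$ are at most $80pm^a$. By Proposition 2(c), we may take $\sigma,R\le82pm^a$ and $\rho=4\sqrt m$.

Choose $k>a/\beta$. Since $m\le p^{1/k}$, parts 1–3 of the theorem hold for large $m$. Moreover $p^{1-\beta}\le q/100$.

### D.2. A member of the model for each key

Call a wire or gate outcome *correct* if its labels agree with $z$. At $\theta=z$, the signal outcomes have total weight $\omega_0$, and each of the $2p-m$ correct outcomes has weight $\omega$. These weights sum to one. Let $Q_s$ be the distribution they define.

An incorrect gate outcome has a wrong input label, so its bracket at $\theta=z$ is at least $4-2=2$. Thus every incorrect outcome has weight at most $\omega e^{-2p}$, and
$$\mathrm{KL}(Q_s\|P_z)=A(z)\le4p\,\omega e^{-2p}\le e^{-2p}.\tag{12}$$

We next compute the moment of $Q_s$ at a gate $g$, using $\omega p=1/q$. Its correct wire outcome contributes $z_g/q$, and its own correct gate outcome contributes $-b_gz_g/q$. If $g$ is a root, the signal outcomes contribute $\omega_0\tanh(1)\,z_g/q$. Otherwise its parent contributes $2b_{\mathrm{parent}(g)}z_g/q$. By (11), the total is zero in both cases. So $\mathbb E_{Q_s}\phi$ is supported on the key coordinates.

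Suppose that $\theta\in\mathbb R^p$ satisfies $\mathrm{KL}(Q_s\|P_\theta)\le e^{-2p}$. By Pinsker's inequality, $\mathrm{TV}(Q_s,P_\theta)\le e^{-p}\le\omega/2$. Every point in the support of $Q_s$ has mass at least $\omega$, so on that support
$$\big|\langle\theta-z,\phi(x)\rangle-A(\theta)\big|=\Big|\log\frac{P_\theta(x)}{Q_s(x)}\Big|\le1 .$$
Averaging over the signal outcomes $(1,+1)$ and $(1,-1)$ gives $|A(\theta)|\le1$. The correct wire outcomes then give $|\theta_w-z_w|\le2/p$ for every wire $w$.

By (12), this sublevel set of $\theta\mapsto\mathrm{KL}(Q_s\|P_\theta)$ is nonempty, and we have shown that it is compact and contained in $\Theta$. It therefore contains a global minimizer $\theta_s$. The gradient vanishes there, which means $\mathbb E_{\theta_s}\phi=\mathbb E_{Q_s}\phi$. Hence $P_{\theta_s}\in\mathcal P$.

For $y\in\{\pm1\}^q$, define a law on the signal outcomes by $B_y(i,c)=e^{cy_i}/(2q\cosh1)$. Conditioning $Q_s$ on the signal outcomes gives $B_{y(s)}$, so
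$$\mathrm{TV}(P_{\theta_s},B_{y(s)})\le e^{-p}+2/q\le3/q.\tag{13}$$

### D.3. The reduction

Suppose that part 4 fails. Then for infinitely many $m$, some polynomial-time estimator using $n\le q/100$ samples has TV error at most $1/10$ with probability at least $2/3$, on every member of $\mathcal P$.

Given a string $y$, draw $n$ samples from $B_y$, to negligible error, and run the estimator. Let $\widehat y_i$ be the sign of $\widehat P(i,+1)-\widehat P(i,-1)$, with ties set to $+1$. Accept if $\widehat y$ differs from $y$ in at most $q/3$ places.

First let $y=y(s)$. By (13), the simulated sample is within TV distance $0.03$ of a sample from $P_{\theta_s}$. So with probability at least $0.63$, we have $\mathrm{TV}(\widehat P,B_y)\le0.11$. Each index with $\widehat y_i\ne y_i$ contributes at least $\tanh(1)/(2q)$ to this distance. There are thus at most $0.29q$ such indices, and we accept.

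Now let $y$ be uniform. At least $0.99q$ indices do not occur in the sample, and given the sample their signs are uniform and independent of $\widehat y$. By Hoeffding's inequality, we accept with probability $e^{-\Omega(q)}$.

This polynomial-time test distinguishes $y(s)$ from a uniform string with constant advantage for infinitely many $m$, contradicting (H). ∎
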